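# The Minimax Rate of Robust Time Series Estimation under Independent Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Gaussian AR($d$) time series in which each observation, independently and with probability at most $\varepsilon$, is shifted by an outlier of unknown distribution. Bhatia, Jain, Kamalaruban and Kar state that error $\tilde O(\sqrt{d/n})$ is attainable with on the order of $n/(d\log n)$ additive outliers. We show that, when the innovation variance is unknown, no estimator achieves this even for i.i.d. outliers. For $n\ge 4d^3$ and $\varepsilon$ bounded away from 1, the minimax error is of order
$$\sqrt{d/n}+\min\{\tau,\ d\,(\tau^2/n)^{1/(4d)}\},\qquad \tau=\varepsilon/\log(e+n\varepsilon^2),$$
and it is attained in time $O(nd)$. For fixed $d$ and $\varepsilon$ this is $n^{-1/(4d)}$ up to a logarithm. Near a model of true order $p\ge1$, the same algorithm has error $O(n^{-p/(4d-2p)})$, and a condition on roots of unity decides whether this is sharp. For $p=2$, it is sharp if and only if $d$ is neither an odd prime nor 9.

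## 1 Introduction

Recorded time series often contain isolated errors that do not affect the process being measured. The usual description is the additive outlier model. The clean series follows $x_t=\sum_{j=1}^d w_jx_{t-j}+\sigma\xi_t$, and we observe $y_t=x_t+b_t$, where many of the $b_t$ are zero.

Bhatia, Jain, Kamalaruban and Kar [1] treat this problem alongside linear regression with oblivious outliers. Their main time series theorem states that a hard thresholding method, CRTSE, estimates $w$ with error $\tilde O(\sqrt{d/n})$ despite on the order of $n/(d\log n)$ outliers. In regression, the parametric rate is now known to survive any fixed outlier fraction below one. One might expect the same improvement for time series.

Our goal is to find out what is attainable when the $b_t$ are i.i.d. and independent of the clean series. This is the classical form of the model, and essentially the one simulated in [1]. A lower bound for it applies to every stronger adversary.

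We show that the outlier fraction can be raised to any constant below one, whatever the order $d$, but that the rate cannot be kept. For fixed $d$ and a fixed outlier fraction, the minimax error is of order
$$n^{-1/(4d)}(\log n)^{-1/(2d)}.$$
Theorem 3 gives the rate jointly in $n$, $d$ and $\varepsilon$, together with an $O(nd)$ time algorithm. For fixed $d$, error $\tilde O(n^{-1/2})$ is possible only with $\tilde O(\sqrt n)$ outliers. In particular, the time series theorem of [1] is false as stated (Corollary 4).

The obstruction has two parts. Sparse outliers can imitate a small amount of Gaussian white noise. An AR($d$) series plus white noise can in turn imitate a different AR($d$) series, up to an error proportional to the $2d$-th power of the distance between their coefficients. We construct such pairs from Butterworth polynomials and prove that no pair is harder.

We also determine how the difficulty depends on the underlying model. Near a model of exact order $p\ge1$, our algorithm has error $O(n^{-p/(4d-2p)})$ without knowing $p$. Theorem 10 characterizes the pairs $(d,p)$ for which this exponent is optimal. The answer depends on the arithmetic of $d$ and $p$.

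**Paper Organization:** Section 3 solves a deterministic warm-up problem about spectral densities. Section 4 presents the algorithm and the statistical results, and Section 5 gives examples. Full proofs are in the appendices.

## 2 Related Works

**Time Series:** Additive outliers go back to Fox [2], and Denby and Martin [3] studied robust estimation of an AR(1) coefficient under them. Yang and Sandberg [4] recently obtained consistency by removing patches of observations, assuming that the outliers are asymptotically excluded from the retained sample. We make no such detectability assumption.

For a fixed autoregression of correctly specified order observed in white noise, Pagano [5] gave efficient estimators. Searching over the noise variance and checking the higher-order Yule–Walker equations is an established method [6], and the last stage of our algorithm is a version of it. Weak identification is a known difficulty for ARMA(1,1) models [7] and for noisy AR(1) models with coefficient near zero [8]. We are not aware of an earlier minimax rate for AR($d$) under i.i.d. outliers, or under white noise of unknown variance.

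**Robust Regression:** With clean Gaussian covariates and oblivious outliers, the parametric rate holds, at least up to logarithms, for every fixed outlier fraction below one [9, 10]. Diakonikolas et al. [11] show that clean covariates permit consistency even under adaptive contamination of the responses. These results do not cover additive outliers in a time series, which also enter the covariates.

**Null Estimation and Mixtures:** For independent Gaussian data with sparse shifts, the variance can be estimated at the optimal rate $n^{-1/2}+\tau$ [12, 13], following Cai and Jin [14]. We adapt the characteristic function estimator of these works, and their idea of hiding variance in the outliers. For the latter we use the standard duality between moment matching and polynomial approximation [15]. The quantity $\tau$ comes from this literature. Our contribution is to determine its effect on the autoregressive coefficients. Exponents that deteriorate with the model order also occur for finite mixtures [16, 17], including $n^{-1/(4k)}$ for $k$ Gaussian components with a common unknown variance.

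## 3 Autoregressions That Differ by White Noise

As a warm-up, we ask how far apart two AR($d$) models can be if their spectral densities differ by nearly a constant.

**Problem Formulation and Notation:** For a function $g$ on $[0,2\pi]$, let $\langle g\rangle$ be its average. Put
$$[g]_h=\langle ge^{-ih\omega}\rangle,\qquad \|g\|_2^2=\langle|g|^2\rangle,\qquad \|g\|_\circ=\|g-\langle g\rangle\|_2 .$$
Let $\mathcal T_d$ denote the real cosine polynomials of degree at most $d$. We also regard them as Laurent polynomials in $z=e^{i\omega}$.

A model is a pair $\theta=(w,\sigma)$ such that $\sigma>0$ and $A(z)=1-\sum_{j=1}^dw_jz^j$ has no zero in $|z|\le1$. Its spectral density is $f=\sigma^2/|A|^2$, and its autocovariances are $\gamma_h=[f]_h$. We write $P=1/f$. By the Fejér–Riesz theorem, $\theta\mapsto P$ is a bijection onto the strictly positive elements of $\mathcal T_d$. Fix $\kappa\ge2$ and let
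$$\Theta(\kappa)=\{\theta:\ 1/\kappa\le f\le\kappa\}.$$
Since $\log\sigma^2=\langle\log f\rangle$, both $\sigma^2$ and $|A(e^{i\omega})|$ lie in $[1/\kappa,\kappa]$ on this class. In particular $\|w\|_2\le\kappa$.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\kappa$ and on the number $\varepsilon_0$ of Section 4. Primes refer to a second model $\theta'$.

For real $c$, put $\Delta=f'-f-c$. Then $PP'\Delta=P-P'-cPP'$, which gives the two identities used throughout:
$$(1+cP)(1-cP')=1+cPP'\Delta,\qquad P/P'=1+cP+P\Delta. \tag{1}$$
Thus $\Delta$ is small when two polynomials of degree $d$ are nearly reciprocal.

### 3.1 A Hard Pair from Butterworth Polynomials

The Butterworth polynomial of filter design [18] is
$$B(u)=\prod_{j=1}^d(1+\zeta_ju),\qquad \zeta_j=e^{i\pi(2j-d-1)/(2d)}.$$
Its coefficients are real, and the $\zeta_j^2$ are the $d$ distinct $d$-th roots of $(-1)^{d+1}$. Hence
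$$B(u)B(-u)=1+(-1)^du^{2d},\qquad \sum_j\zeta_j=\frac1{\sin(\pi/(2d))}\ge\frac{2d}\pi. \tag{2}$$

**Lemma 1.** *Let $0<c\le1/16$ and $0<dr\le c/16$. Define $P,P'\in\mathcal T_d$ by*
$$1+cP=(1+c)B(r\cos\omega),\qquad 1-cP'=\frac{B(-r\cos\omega)}{1+c}.$$
*These correspond to models $\theta,\theta'\in\Theta(2)$ with*
$$\|f'-f-c\|_\infty\le 4r^{2d}/c\qquad\text{and}\qquad \|w-w'\|_2\gtrsim dr .$$

### 3.2 Stability Guarantees

The next lemma shows that this pair is extremal, including the factor $d$. It needs only the first $2d$ lags. Write
$$\delta(\theta,\theta')^2=\sum_{h=1}^{2d}(\gamma_h-\gamma_h')^2 .$$

**Lemma 2.** *Let $\theta,\theta'\in\Theta(2\kappa)$, $c=\gamma_0'-\gamma_0$ and $\delta=\delta(\theta,\theta')$. Then $\|f'-f-c\|_2\lesssim\delta$, and*
$$\|w-w'\|_2\lesssim\delta+\min\{|c|,\ d\,(|c|\delta)^{1/(2d)}\}.$$

To prove it, we show that the product in (1) has no zeros in a wide annulus. The factor $1+cP$ then has none either, which forces it to be nearly constant on the unit circle. See Appendix A.

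## 4 Robust Time Series Estimation

**Problem Formulation and Notation:** Let $(x_t)$ be the centered stationary Gaussian process with parameter $\theta$. We observe
$$y_t=x_t+b_t,\qquad t=1,\dots,n,$$
where the $b_t$ are i.i.d. with law $\nu$ and independent of $(x_t)$. We assume only that $\nu$ belongs to
$$\mathcal N_\varepsilon=\{\nu:\ \nu(\{0\})\ge1-\varepsilon\}.$$
No symmetry or moments are required. Write $\mathbb P_{\theta,\nu}$ for the law of the data. For a set $U$ of models, let
$$R_n(U)=\inf_{\hat w}\ \sup_{\theta\in U,\ \nu\in\mathcal N_\varepsilon}\mathbb E_{\theta,\nu}\|\hat w-w\|_2 .$$
Throughout, $0<\varepsilon\le\varepsilon_0$ for a fixed $\varepsilon_0<1$, and
$$L=\log(e+n\varepsilon^2),\qquad \tau=\varepsilon/L,\qquad a=\sqrt{d/n},\qquad a_0=a+\tau .$$

### 4.1 SCAN: A Yule–Walker Search over the Unknown Variance

Let $\hat\nu$ be the characteristic function of $\nu$. For $h\ge1$,
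$$\varphi(s):=\mathbb Ee^{isy_t}=e^{-\gamma_0s^2/2}\hat\nu(s),\qquad \psi_h(s):=\mathbb E\cos(s(y_t-y_{t+h}))=|\varphi(s)|^2e^{s^2\gamma_h}. \tag{3}$$
The outlier law cancels from $\psi_h/|\varphi|^2$, so each nonzero lag can be estimated at the parametric rate. Only $\gamma_0$ is difficult, and SCAN searches over it. Let $\hat\varphi$ and $\hat\psi_h$ be the empirical averages corresponding to (3), over $n$ and $n-h$ terms respectively. We set $\log u=-\infty$ for $u\le0$.

**Algorithm 1 (SCAN).** Set $m=\lceil2/(1-\varepsilon_0)\rceil$, $\beta=(1-\varepsilon_0)/2$, $D_0=\beta^2e^{-\kappa m^2}$ and $s_0^2=L/(2\kappa m^2)$.

1. Let $J$ maximize $|\hat\varphi(j)|$ over $j\in\{1,\dots,m\}$, and let $D=\max\{|\hat\varphi(J)|^2,D_0\}$. For $1\le h\le2d$, let $\hat\gamma_h$ be $J^{-2}\log(\hat\psi_h(J)/D)$, clipped to $[-\kappa,\kappa]$.
2. Let $\hat\gamma_0$ be $\min_{1\le j\le m}\{-2(js_0)^{-2}\log|\hat\varphi(js_0)|\}$, clipped to $[0,\kappa]$.
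3. For each $v\in\{a,2a,\dots,\lceil\kappa/a\rceil a\}$, form the symmetric Toeplitz matrix with first row $(v,\hat\gamma_1,\dots,\hat\gamma_d)$. If it is positive definite, compute its Yule–Walker model $\theta_v$. Keep $\theta_v$ if $3/(4\kappa)\le P_v\le3\kappa/2$ at $\lceil32\kappa^2d\rceil$ equally spaced frequencies.
4. Return the kept model $\hat\theta$ that minimizes
$$S(\theta')=\frac{|\gamma_0'-\hat\gamma_0|}{a_0}+\frac1a\Big(\sum_{h=1}^{2d}(\gamma_h'-\hat\gamma_h)^2\Big)^{1/2}.$$
If no model was kept, return $(0,1)$.

Steps 1 and 2 take $O(nd)$ operations. There are $O(\sqrt{n/d})$ candidates, and each costs $O(d^2)$ using the Levinson–Durbin recursion. The total is $O(nd)$.

### 4.2 Lower Bounds and Optimality Guarantees

**Theorem 3.** *For all $d\ge1$, $n\ge4d^3$ and $0<\varepsilon\le\varepsilon_0$,*
$$R_n(\Theta(\kappa))\asymp\sqrt{\frac dn}+\min\Big\{\tau,\ d\Big(\frac{\tau^2}n\Big)^{1/(4d)}\Big\},$$
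*and SCAN attains this rate.*

For fixed $\varepsilon$, the two terms in the minimum cross when $d$ is of order $\log n/\log\log n$. Beyond that order, the outliers cause error of order $1/\log n$.

**Corollary 4.** *Fix $d$ and let $\varepsilon=1/\log^2n$. There are two models, both tending to $(0,1)$ as $n\to\infty$, and two outlier laws in $\mathcal N_\varepsilon$ with the following property. Under one of the two hypotheses, any given estimator has error at least $n^{-1/(4d)-o(1)}$ with probability at least $3/8$.*

These instances satisfy the assumptions of the main theorem of [1, Section 4.2]. Their spectral constants stay bounded, the outliers are independent of the clean series, and with probability $1-o(1)$ there are at most $2n/\log^2n$ of them. CRTSE is given a bound on the number of outliers and a clipping level $O(\sigma\sqrt{\log n})$, and the same inputs serve both hypotheses. The claimed error $\tilde O(n^{-1/2})$ is therefore impossible. The corollary does not concern the regression theorem of [1].

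**Lower bound:** The first ingredient says that outliers can conceal a constant shift of order $\tau$ in the spectral density.

**Lemma 5.** *Let $\theta,\theta'\in\Theta(\kappa)$ and $0<c\le\tau/(60\kappa)$. If $\|f'-f-c\|_2\le1/(4\kappa\sqrt n)$, then there are $\nu,\nu'\in\mathcal N_\varepsilon$ with $\mathrm{TV}(\mathbb P_{\theta,\nu},\mathbb P_{\theta',\nu'})\le1/4$. Consequently, under one of these hypotheses, any given estimator has error at least $\|w-w'\|_2/2$ with probability at least $3/8$.*

We apply this to the pair of Lemma 1.

**Upper bound:** We first control the estimated autocovariances and then the fitted model. Both lemmas assume $\theta\in\Theta(\kappa)$, $\nu\in\mathcal N_\varepsilon$ and $n\ge4d^3$.

**Lemma 6.** *We have $\mathbb E(\hat\gamma_h-\gamma_h)^2\lesssim1/n$ for $1\le h\le2d$, and $\mathbb E|\hat\gamma_0-\gamma_0|\lesssim n^{-1/2}+\tau$.*

**Lemma 7.** *SCAN always returns $\hat\theta\in\Theta(2\kappa)$. There are an event $G$ with $\mathbb P(G^c)\lesssim a$ and a random variable $W\ge1$ with $\mathbb EW\lesssim1$ such that, on $G$,*
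$$\delta(\theta,\hat\theta)\lesssim Wa,\qquad|\gamma_0(\hat\theta)-\gamma_0|\lesssim Wa_0 .$$

Lemma 2 turns these bounds into the upper bound of Theorem 3. See Appendix B. The same proof settles two neighbouring problems.

**Proposition 8.** *Let $n\ge4d^3$.*

*(a) If $\sigma$ is known exactly, a variant of SCAN has expected error $\lesssim\sqrt{d/n}$ for every $\varepsilon\le\varepsilon_0$.*

*(b) Let $\tau\in(0,1]$ be arbitrary, and replace $\mathcal N_\varepsilon$ by $\{N(0,v):0\le v\le\tau\}$. Then the formula of Theorem 3 still gives the minimax rate.*

Part (a) shows that the loss is caused by the unknown innovation variance. Part (b), with $\tau=1$, gives the rate $\min\{1,dn^{-1/(4d)}\}$ for the classical model of an autoregression plus white noise.

### 4.3 Local Rates

In this subsection $d$ and $\varepsilon$ are fixed and $n\to\infty$. Let $\theta_0$ satisfy $1/\kappa<f_0<\kappa$ and have exact order $p\in\{1,\dots,d\}$, meaning that its last nonzero coefficient is the $p$-th. Equivalently, $P_0$ has degree exactly $p$. Let
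$$U=\{\theta:\ \|P-P_0\|_\infty\le u_0\}.$$
Here $u_0>0$ is any fixed number small enough that $U\subset\Theta(\kappa)$ and $u_0\le|[P_0]_p|/2$. The set $U$ contains models of order up to $d$. Constants may now depend on everything except $n$.

**Definition 9 (Balanced Pair).** The pair $(d,p)$ is *balanced* if one of the equations $z^{2d}=1$ and $z^{2d}=-1$ has a set $Z$ of $d$ roots, closed under conjugation, such that
$$\sum_{\zeta\in Z}\zeta^k=0\quad(1\le k<p),\qquad\sum_{\zeta\in Z}\zeta^p\ne0 .$$

**Theorem 10.** *The expected error of SCAN is $O(n^{-p/(4d-2p)})$, uniformly over $\theta\in U$ and $\nu\in\mathcal N_\varepsilon$.*

*(a) If $(d,p)$ is balanced, then $R_n(U)\asymp n^{-p/(4d-2p)}$.*

*(b) Otherwise, the bound for SCAN improves to $O(n^{-p/(4d-2p)-\eta})$ for some $\eta>0$.*

**Proposition 11.** *If $p$ divides $d$, then $(d,p)$ is balanced. For $d\ge2$, the pair $(d,2)$ is balanced if and only if $d$ is neither an odd prime nor $9$.*

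Roots of unity appear because the zeros of an extremal product in (1), after rescaling, approach a regular $2d$-gon. Each factor receives half of the vertices, and the order $p$ restricts how they can be divided. See Appendix C. We do not determine the exact exponent in the unbalanced case.

## 5 Examples

**First order:** For $d=1$, the rate has a simple informal explanation. Estimating $w$ by $\gamma_2/\gamma_1$ gives error about $1/(|w|\sqrt n)$, while using $\gamma_1/\gamma_0$ gives error about $\tau|w|+n^{-1/2}$. For $\tau\gg n^{-1/2}$, the two meet at $|w|\asymp(\tau\sqrt n)^{-1/2}$, where both are of order $(\tau^2/n)^{1/4}$.

**Sixth order:** For $d=6$ and fixed $\varepsilon$, Theorems 3 and 10 give these exact rates.

| Parameter set | Minimax rate |
|---|---|
| Near a model of order 6 | $n^{-1/2}$ |
| Near a model of order 3 | $n^{-1/6}$ |
| Near a model of order 2 | $n^{-1/10}$ |
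| Near a model of order 1 | $n^{-1/22}$ |
| All of $\Theta(\kappa)$ | $n^{-1/24}(\log n)^{-1/12}$ |

**Near an AR(2) model:** The local rate is $n^{-1/(2d-2)}$ for every even $d$ and for $d=15,21,25,27,\dots$. It is polynomially faster than this for $d=3,5,7,9,11,13,17,\dots$.

## A Supplementary Material for Autoregressions That Differ by White Noise

### A.1 Two Auxiliary Lemmas

**Lemma 12.** *For $\theta,\theta'\in\Theta(2\kappa)$, we have $\|w-w'\|_2\asymp\|\log(P/P')\|_\circ$.*

*Proof.* Put $\ell=\log(P/P')$. The function $\log A-\log A'$ is analytic on the closed unit disc and vanishes at zero. Hence
$$\ell-\langle\ell\rangle=2\operatorname{Re}(\log A-\log A'),\qquad \|\ell\|_\circ=\sqrt2\,\|\log A-\log A'\|_2 .$$
The inequality $|e^u-e^v|\le\max(|e^u|,|e^v|)|u-v|$ gives $|A-A'|\le2\kappa|\log A-\log A'|$ on the circle. Conversely, $|\ell-\langle\ell\rangle|=2\big|\log|A|-\log|A'|\big|\le4\kappa|A-A'|$. Finally, $\|A-A'\|_2=\|w-w'\|_2$. ∎

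**Lemma 13.** *Let $Q,Q'\in\mathcal T_d$, at least one of them strictly positive. Suppose $\|QQ'-1\|_2\le\rho^{2d}/4$ with $0<\rho\le1/2$. Then*
$$Q=q\prod_{j=1}^d|1-\lambda_je^{i\omega}|^2,$$
*where $q>0$, the multiset $\{\lambda_j\}$ is closed under conjugation, and all $|\lambda_j|<\rho$. The same holds for $Q'$.*

*Proof.* For $\rho\le|z|\le1/\rho$, the Cauchy–Schwarz inequality gives
$$|Q(z)Q'(z)-1|\le\frac{\rho^{2d}}4\Big(\sum_{|j|\le2d}|z|^{2j}\Big)^{1/2}\le\frac{\rho^{2d}}4\Big(\frac43\rho^{-4d}\Big)^{1/2}<\frac12 .$$
So neither factor vanishes on this annulus, and both are positive on the unit circle. The Fejér–Riesz theorem gives $Q(z)=q\prod_j(1-\lambda_jz)(1-\lambda_j/z)$, with the $\lambda_j$ closed under conjugation and $|\lambda_j|<1$. Each nonzero $\lambda_j$ is a zero of $Q$, so $|\lambda_j|<\rho$. ∎

### A.2 Proof of Lemma 1

Expanding the product that defines $B$ shows that, for $d|u|\le1$,
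$$\Big|B(u)-1-u\sum_j\zeta_j\Big|\le e^{d|u|}-1-d|u|\le(d|u|)^2,\qquad|B(u)-1|\le2d|u| .$$
With $X=r\cos\omega$, the definitions read
$$P=1+(1+c)\frac{B(X)-1}c,\qquad P'=\frac1{1+c}\Big(1-\frac{B(-X)-1}c\Big).$$
Since $|B(\pm X)-1|\le c/8$, both functions lie in $[1/2,2]$. By (1) and (2), $cPP'\Delta=(-1)^dX^{2d}$. This gives $|\Delta|\le4r^{2d}/c$, and also $|P\Delta|\le2r^2/c\le dr/8$.

Now $P/P'=(1+c)B(X)+P\Delta$ and $\|\cos\omega\|_\circ=1/\sqrt2$, so
$$\|P/P'\|_\circ\ge\frac{2dr}{\pi\sqrt2}-2(dr)^2-\frac{dr}8\ge\frac{dr}4 .$$
Let $\ell=\log(P/P')$. As $e^\ell\le4$, we have $\|P/P'\|_\circ\le\|e^\ell-e^{\langle\ell\rangle}\|_2\le4\|\ell\|_\circ$. Lemma 12 completes the proof. ∎

### A.3 Proof of Lemma 2

The function $\Delta$ has mean zero, and $[\Delta]_h=\gamma_h'-\gamma_h$ for $h\ne0$. Since $PP'\Delta=P-P'-cPP'$ lies in $\mathcal T_{2d}$, Parseval's identity gives
$$(2\kappa)^{-2}\|\Delta\|_2^2\le\langle\Delta\cdot PP'\Delta\rangle\le\sqrt2\,\delta\,\|PP'\Delta\|_2\le\sqrt2\,(2\kappa)^2\delta\,\|\Delta\|_2 .$$
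Thus $\|\Delta\|_2\lesssim\delta$.

By symmetry, assume $c\ge0$. Put $Q=1+cP\ge1$ and $Q'=1-cP'$. Both $Q$ and $P/P'=Q+P\Delta$ are at least $(2\kappa)^{-2}$, so $\|\log(P/P')-\log Q\|_2\lesssim\delta$. By Lemma 12,
$$\|w-w'\|_2\lesssim\delta+\|\log Q\|_\circ. \tag{4}$$
As $0\le\log Q\le2\kappa c$, this proves the bound $\delta+c$.

For the other bound we may assume $c>0$. We may also assume $\delta>0$, since the argument works with any positive upper bound in place of $\delta$. By (1), $\|QQ'-1\|_2\le C_1c\delta/4$ for a constant $C_1\ge1$. Let
$$\rho=(C_1c\delta)^{1/(2d)}\le\sqrt{C_1}\,(c\delta)^{1/(2d)} .$$
If $\rho>1/2$, the claim follows from $\|w-w'\|_2\le4\kappa$. Otherwise Lemma 13 gives
$$|\log Q-\log q|\le2\sum_j\big|\log|1-\lambda_je^{i\omega}|\big|\le4d\rho,$$
and (4) completes the proof. ∎

## B Supplementary Material for Robust Time Series Estimation

### B.1 Main Result

*Proof of Theorem 3.* **Upper bound.** By Lemmas 2 and 7, on $G$,
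$$\|\hat w-w\|_2\lesssim W\big(a+\min\{a_0,\ d(aa_0)^{1/(2d)}\}\big).$$
Off $G$ the error is at most $3\kappa$, which contributes $O(a)$ to the expectation. If $\tau\le a$, the minimum is at most $2a$. Otherwise $a_0\le2\tau$, and
$$(aa_0)^{1/(2d)}\le(2\sqrt d)^{1/(2d)}(\tau^2/n)^{1/(4d)}\le2(\tau^2/n)^{1/(4d)}.$$

**Lower bound.** Apply Lemma 1 with
$$c=\frac\tau{60\kappa},\qquad r=\min\Big\{\frac c{16d},\ \Big(\frac c{16\kappa\sqrt n}\Big)^{1/(2d)}\Big\}. \tag{5}$$
Then $\|\Delta\|_2\le1/(4\kappa\sqrt n)$, so Lemma 5 gives
$$R_n(\Theta(\kappa))\gtrsim dr\gtrsim\min\{\tau,\ d(\tau^2/n)^{1/(4d)}\}.$$

For the parametric term, take no outliers, $\sigma=1$ and $w\in\{\pm c_1/\sqrt n\}^d$, with a small constant $c_1\le1/4$. Then $\|w\|_1\le1/4$, so these models lie in $\Theta(2)$. Neighbouring vertices satisfy $\|f-f'\|_2\lesssim c_1/\sqrt n$. By (6) below, their total variation distance is at most $1/8$ for small $c_1$. Assouad's lemma gives a vertex with $\mathbb E\|\hat w-w\|_1\gtrsim d/\sqrt n$, and hence $\mathbb E\|\hat w-w\|_2\gtrsim\sqrt{d/n}$. ∎

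*Proof of Corollary 4.* In (5) we have $c\asymp(\log n)^{-3}$ and $r=n^{-1/(4d)-o(1)}$. Thus $c\to0$ and $dr/c\to0$, so $P,P'\to1$ uniformly. Apply Lemma 5. ∎

### B.2 Hiding White Noise in the Outliers

**Lemma 14.** *If $0<c\le\tau/60$, there are $\nu,\nu'\in\mathcal N_\varepsilon$ such that the $n$-fold products of $N(0,1-c)*\nu$ and $N(0,1)*\nu'$ are within $1/8$ in total variation.*

*Proof.* Let $K=\lceil L\rceil+6\le8L$ and $M=\sqrt K/e$. Then $c\le\varepsilon/(e^2K)$.

We use V. A. Markov's coefficient inequality [19] in the following form. If a real polynomial $F$ has degree at most $K$ and $|F|\le1$ on $[-M,M]$, then $|F^{(j)}(0)|\le(K/M)^j$ for all $j$. On polynomials of degree at most $K$, with the supremum norm on $[-M,M]$, the functional
$$F\mapsto\sum_{j\ge1}\frac{(-c/2)^j}{j!}F^{(2j)}(0)$$
therefore has norm at most $e^{ce^2K/2}-1\le e^{\varepsilon/2}-1\le\varepsilon$.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\mu=\mu^+-\mu^-$ on $[-M,M]$ with $|\mu|(\mathbb R)\le\varepsilon$. Write $\mu_j=\int u^j\,d\mu$, and define $m_j$ by $e^{-ct^2/2}=\sum_jm_jt^j/j!$. Then $\mu_0=0$ and $\mu_j=m_j$ for $1\le j\le K$.

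Let $H=(1-\varepsilon)\mu^-+t_0\delta_0$ and $H'=(1-\varepsilon)\mu^++t_0\delta_0$. Here $\delta_0$ is the point mass at zero, and $t_0\ge0$ is chosen so that both measures have mass $\varepsilon$. Set
$$\nu=(1-\varepsilon)\delta_0+H*N(0,c),\qquad\nu'=(1-\varepsilon)\delta_0+H'.$$
Let $\phi_v$ be the $N(0,v)$ density. The densities $g=\phi_{1-c}*\nu$ and $g'=\phi_1*\nu'$ satisfy
$$g-g'=(1-\varepsilon)(\phi_{1-c}-\phi_1-\phi_1*\mu),\qquad g'\ge(1-\varepsilon)\phi_1 .$$

The Hermite polynomials $\mathrm{He}_j$ are orthogonal in $L^2(\phi_1)$, with squared norms $j!$. Their generating function gives
$$\frac{\phi_{1-c}}{\phi_1}=\sum_j\frac{m_j}{j!}\mathrm{He}_j,\qquad\frac{\phi_1*\mu}{\phi_1}=\sum_j\frac{\mu_j}{j!}\mathrm{He}_j .$$
For $j>K$ we have $m_j^2/j!\le c^j\le\varepsilon^2e^{-j}$ and $\mu_j^2/j!\le\varepsilon^2(eM^2/j)^j\le\varepsilon^2e^{-j}$. Hence
$$\chi^2(g\,\|\,g')\le\sum_{j>K}\frac{(m_j-\mu_j)^2}{j!}\le4\varepsilon^2e^{-K}\le\frac{4e^{-6}}n<\frac1{32n}.$$
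The Kullback–Leibler divergence of the products is thus at most $1/32$. Pinsker's inequality finishes the proof. ∎

*Proof of Lemma 5.* Consider two stationary Gaussian laws on $n$ coordinates, with spectral densities $f_1,f_2\ge1/\kappa$ and covariance matrices $\Sigma_1,\Sigma_2\succeq I/\kappa$. Their two Kullback–Leibler divergences sum to
$$\tfrac12\big\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\big\|_F^2\le\tfrac12\kappa^2n\|f_1-f_2\|_2^2 .$$
By Pinsker's inequality,
$$\mathrm{TV}\le\tfrac12\kappa\sqrt n\,\|f_1-f_2\|_2. \tag{6}$$

Let $V=1/\kappa$. Apply Lemma 14 to $c/V$ and rescale. This gives $\nu,\nu'\in\mathcal N_\varepsilon$ such that i.i.d. samples from $N(0,V-c)*\nu$ and $N(0,V)*\nu'$ are within $1/8$ in total variation.

Add to each sample an independent Gaussian series with spectral density $f+c-V\ge0$. The first sum has law $\mathbb P_{\theta,\nu}$. The second is a Gaussian series with spectral density $f+c$, plus outliers drawn from $\nu'$. By (6), its law is within $1/8$ of $\mathbb P_{\theta',\nu'}$. The triangle inequality proves the first claim, and the second is Le Cam's two-point bound. ∎

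### B.3 Estimating the Autocovariances

*Proof of Lemma 6.* We first record two facts.

**A good frequency exists.** The Fejér kernel
$$F(u)=1+2\sum_{j=1}^m\Big(1-\frac j{m+1}\Big)\cos ju$$
is nonnegative, and $F(0)=m+1$. So $\mathbb EF(sb_1)\ge(1-\varepsilon)(m+1)$ for every real $s$. The weights of the cosines sum to $m$, which gives
$$\max_{1\le j\le m}|\hat\nu(js)|\ge1-\varepsilon(1+1/m)\ge\max\{\beta,\ 1-2\varepsilon\}. \tag{7}$$

**Variances.** For $1\le h\le2d\le n/2$,
$$\mathbb E|\hat\varphi(s)-\varphi(s)|^2+\mathbb E(\hat\psi_h(s)-\psi_h(s))^2\lesssim(1+s^2)/n. \tag{8}$$
To see this, condition on $(b_t)$. Each statistic is $O(|s|/\sqrt n)$-Lipschitz in $(x_t)$, whose covariance matrix has norm at most $\kappa$. The Gaussian Poincaré inequality bounds the conditional variance by $O(s^2/n)$. Changing one $b_t$ changes the conditional mean by $O(1/n)$, so the Efron–Stein inequality bounds the variance of that mean by $O(1/n)$.

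**Nonzero lags.** Let $E_1=\max_{j\le m}\big||\hat\varphi(j)|^2-|\varphi(j)|^2\big|$. By (7), $\max_j|\varphi(j)|^2\ge D_0$. Hence $|\hat\varphi(J)|^2\ge D_0-E_1$, and so $\big|D-|\varphi(J)|^2\big|\le2E_1$. By (3),
$$\big|\hat\psi_h(J)/D-e^{J^2\gamma_h}\big|\lesssim E_1+\max_{j\le m}|\hat\psi_h(j)-\psi_h(j)| .$$
The clipped logarithm in Step 1 is $e^{\kappa m^2}$-Lipschitz and maps $e^{J^2\gamma_h}$ to $\gamma_h$. The first claim now follows from (8).

**Lag zero.** Put
$$E_2=e^{L/4}\max_{j\le m}|\hat\varphi(js_0)-\varphi(js_0)|,\qquad t_j=e^{\gamma_0(js_0)^2/2}|\hat\varphi(js_0)| .$$
The choice of $s_0$ ensures $\big|t_j-|\hat\nu(js_0)|\big|\le E_2$. The $j$-th quantity in Step 2 equals $\gamma_0-2(js_0)^{-2}\log t_j$, and each of these is at least $\gamma_0-2E_2/s_0^2$.

If $E_2\le\beta/2$, then (7) supplies a $j$ with $t_j\ge\max\{\beta/2,\ 1-2\varepsilon-E_2\}$. For this $j$ we have $-\log t_j\le(2/\beta)(2\varepsilon+E_2)$. If $E_2>\beta/2$, clipping bounds the error by $\kappa\lesssim E_2$. In both cases,
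$$|\hat\gamma_0-\gamma_0|\lesssim\tau+E_2 .$$
Finally, (8) gives
$$\mathbb EE_2\lesssim e^{L/4}\sqrt{\frac Ln}\lesssim\frac{e^{L/2}}{L\sqrt n}\lesssim n^{-1/2}+\tau .\qquad∎$$

### B.4 Analysis of the Search

*Proof of Lemma 7.* By Bernstein's inequality for trigonometric polynomials, $P_v$ differs from its value at the nearest checked frequency by at most $\|P_v\|_\infty/(8\kappa^2)$. For a kept model, this gives first $\|P_v\|_\infty\le2\kappa$ and then $P_v\ge1/(2\kappa)$. So $\hat\theta\in\Theta(2\kappa)$.

For a small constant $c_1>0$, define
$$\hat\delta^2=\sum_{h=1}^{2d}(\hat\gamma_h-\gamma_h)^2,\qquad W=1+\frac{\hat\delta}a+\frac{|\hat\gamma_0-\gamma_0|}{a_0},\qquad G=\Big\{a+\hat\delta\le\frac{c_1}{\sqrt d}\Big\}.$$
Lemma 6 gives $\mathbb E\hat\delta^2\lesssim a^2$ and $\mathbb EW\lesssim1$. By Markov's inequality and $d^3\le n$, we have $\mathbb P(G^c)\lesssim da^2\le a$.

Work on $G$, and choose a grid point $v$ with $|v-\gamma_0|\le a$. Let $\hat\Gamma$ be its Toeplitz matrix, and let $\Gamma\succeq I/\kappa$ be the true covariance matrix of $d+1$ consecutive clean values. Then
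$$\|\hat\Gamma-\Gamma\|_{\rm op}\le a+2\sqrt d\,\hat\delta\le2c_1,$$
so $\hat\Gamma\succeq I/(2\kappa)$ for small $c_1$.

The Yule–Walker equations say that $u=\sigma^{-2}(1,-w)$ solves $\Gamma u=(1,0,\dots,0)^\top$. The vector $\hat u$ of $\theta_v$ solves the same system with $\hat\Gamma$, and positive definiteness guarantees that $\theta_v$ is stable. Thus
$$\hat u-u=-\hat\Gamma^{-1}(\hat\Gamma-\Gamma)u .$$
The entries of $(\hat\Gamma-\Gamma)u$ are Fourier coefficients of the product of $A/\sigma^2$ and the symbol of $\hat\Gamma-\Gamma$. The first factor is bounded by $\kappa^2$, and the second has $L^2$ norm at most $\sqrt2(a+\hat\delta)$. Therefore
$$\|\hat u-u\|_2\lesssim a+\hat\delta,\qquad\|\hat u-u\|_1\lesssim c_1 .$$

We have $P=|\sum_{j=0}^du_je^{ij\omega}|^2/u_0$ with $u_0=\sigma^{-2}\ge1/\kappa$, and the same formula gives $P_v$ from $\hat u$. It follows that $\|P_v-P\|_\infty\lesssim c_1$ and $\|P_v-P\|_2\lesssim a+\hat\delta$. For small $c_1$, the model $\theta_v$ is therefore kept, and
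$$\|f_v-f\|_2+|\sigma_v^2-\sigma^2|\lesssim a+\hat\delta. \tag{9}$$
Hence $S(\hat\theta)\le S(\theta_v)\lesssim W$. Since also $S(\theta)\le W$, the triangle inequality gives both claims. ∎

### B.5 Proof of Proposition 8

(a) Replace the first term of $S(\theta')$ by $|\sigma'^2-\sigma^2|/a$. By (9), the preceding proof gives $\delta(\theta,\hat\theta)+|\hat\sigma^2-\sigma^2|\lesssim Wa$ on $G$.

Let $c$ and $\Delta$ be as in Lemma 2, with $\theta'=\hat\theta$. By the mean value theorem,
$$\log(\hat\sigma^2/\sigma^2)=\langle\log f'-\log f\rangle=\langle k\,(c+\Delta)\rangle$$
for a function $k$ with values in $[1/(2\kappa),2\kappa]$. Thus $|c|\lesssim|\hat\sigma^2-\sigma^2|+\|\Delta\|_2\lesssim Wa$. Lemma 2 bounds the error on $G$ by $O(Wa)$, and $G^c$ contributes $O(a)$ to the expectation.

(b) Lemma 5 holds with $\nu=N(0,c)$ and $\nu'=\delta_0$, directly by (6). So the lower bound is unchanged.

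For the upper bound, the analysis of Step 1 needs only $\max_j|\hat\nu(j)|\ge\beta$. This holds because $\hat\nu(1)\ge e^{-1/2}$. In Step 2, use $\hat\gamma_0=n^{-1}\sum_ty_t^2$ instead. Its bias is at most $\tau$ and its variance is $O(1/n)$. Thus Lemma 6 holds, and the rest of the proof is unchanged. ∎

## C Supplementary Material for Local Rates

### C.1 Upper Bounds in Theorem 10

Let $\alpha=p/(2d-p)\le1$. For $t>0$, define
$$\Omega(t)=\sup\{|c|:\ \theta\in U,\ \theta'\in\Theta(2\kappa),\ \|P-P'-cPP'\|_2\le t\}.$$
This function is positive, and it is bounded for $t\le1$.

Suppose $\Omega(t)=O(t^{\alpha'})$ as $t\to0$, for some $0<\alpha'\le1$. Lemma 2 and the boundedness of the error then give $\|\hat w-w\|_2\lesssim\delta(\theta,\hat\theta)^{\alpha'}$. By Lemma 7, SCAN has expected error $O(n^{-\alpha'/2})$ on $U$. It therefore suffices to bound $\Omega$.

**General bound.** Let $t$ be small, and take a feasible triple $(\theta,\theta',c)$ with $c\ne0$. One of $Q=1+cP$ and $Q'=1-cP'$ is at least 1, and $\|QQ'-1\|_2\le|c|t$. Lemma 13 applies with $\rho=(4|c|t)^{1/(2d)}$. Let $\lambda_j$ and $\lambda_j'$ be the resulting numbers for $Q$ and $Q'$.

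We have $q=e^{\langle\log Q\rangle}\lesssim1$, so expanding the product gives $|[Q]_p|\lesssim\rho^p$. On the other hand, $[Q]_p=c[P]_p$, and $|[P]_p|\gtrsim1$ on $U$. Therefore
$$|c|\lesssim\rho^p=(4|c|t)^{p/(2d)}, \tag{10}$$
which rearranges to $|c|\lesssim t^\alpha$. This proves the first assertion of the theorem.

**Unbalanced pairs.** Suppose $\limsup_{t\to0}\Omega(t)/t^\alpha>0$. We show that $(d,p)$ must be balanced. Take feasible triples with $t\to0$ and $|c|\gtrsim t^\alpha$. Then $\rho^{2d}\lesssim|c|^{1+1/\alpha}=|c|^{2d/p}$. Together with (10), this gives $|c|\asymp\rho^p$, and $\rho\to0$.

For $k\ge1$, the factorization of $Q$ gives
$$[\log Q]_k=-\frac1k\sum_j\lambda_j^k, \tag{11}$$
and likewise for $Q'$. Uniformly in $\omega$ we have $\log Q=cP+O(c^2)$ and $\log(QQ')=O(\rho^{2d})$. Hence, for $1\le k<2d$,
$$\sum_j\lambda_j^k=O(\rho^p),\qquad\Big|\sum_j\lambda_j^p\Big|\asymp\rho^p,\qquad\sum_j\lambda_j^k+\sum_j\lambda_j'^k=O(\rho^{2d}).$$

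Pass to a subsequence along which $\lambda_j/\rho\to z_j$ and $\lambda_j'/\rho\to z_j'$. Each limiting multiset is closed under conjugation. The power sums of the $z_j$ vanish for $1\le k<p$, and their $p$-th power sum is nonzero. The power sums of all $2d$ limits vanish for $1\le k<2d$.

By Newton's identities, these $2d$ limits are the roots of $z^{2d}-\lambda$ for some real $\lambda$. They are not all zero, so $\lambda\ne0$ and they are distinct. The numbers $z_j/|\lambda|^{1/(2d)}$ then form a set as in Definition 9.

Consequently, $\Omega(t)=o(t^\alpha)$ when $(d,p)$ is unbalanced. To obtain a power saving, note that the constraints defining $\Omega$ are polynomial inequalities in $t$, $c$, $\cos\omega$ and the coefficients of $P$ and $P'$. By the Tarski–Seidenberg theorem, $\Omega$ is semialgebraic. A positive semialgebraic function on $(0,1)$ is asymptotic, as $t\to0$, to $Ct^{\alpha''}$ for some $C>0$ and some rational $\alpha''$, by its Puiseux expansion [20]. Here necessarily $\alpha''>\alpha$.

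An unbalanced pair has $p<d$ by Proposition 11, so $\alpha<1$. Taking $\alpha'=\min\{\alpha'',1\}>\alpha$ proves part (b). ∎

### C.2 Lower Bound in Theorem 10

If $p=d$, the bound $n^{-1/2}$ follows from (6) by perturbing one coefficient by a small multiple of $n^{-1/2}$. Assume now that $p<d$.

Let $Z$ be as in Definition 9, and let $Z'$ be the set of the other $d$ roots. For $1\le k<2d$, the power sums of $Z'$ are the negatives of those of $Z$. Write $\pi_k=[P_0]_k$ and $s=\sum_{\zeta\in Z}\zeta^p$, a nonzero real number. Exchanging $Z$ and $Z'$ if necessary, we may assume that
$$c:=-\frac{s\,r^p}{p\,\pi_p}$$
is positive for $r>0$.

Choose a real polynomial $g(u)=u+g_2u^2+\dots+g_pu^p$ such that, for $1\le k\le p$, the coefficient of $u^p$ in $g(u)^k$ equals $k\pi_k/(p\pi_p)$. For $k=p$ this is automatic. For $k<p$, that coefficient is $kg_{p-k+1}$ plus a polynomial in $g_2,\dots,g_{p-k}$. The equations can therefore be solved in the order $k=p-1,\dots,1$.

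For small $r$, define the following elements of $\mathcal T_d$:
$$Q=e^{c\pi_0}\prod_{\zeta\in Z}|1-g(r\zeta)e^{i\omega}|^2,\qquad Q'=e^{-c\pi_0}\prod_{\zeta\in Z'}|1-g(r\zeta)e^{i\omega}|^2 .$$
For $1\le k\le p$, the power sum conditions on $Z$ give
$$\sum_{\zeta\in Z}g(r\zeta)^k=sr^p\frac{k\pi_k}{p\pi_p}+O(r^{p+1})=-kc\pi_k+O(cr).$$
By (11), the Fourier coefficients of $\log Q$ with $k>p$ have total size $O(r^{p+1})$. It follows that $\log Q=cP_0+O(cr)$ uniformly in $\omega$.

The function $u\mapsto\log(1-g(u)e^{i\omega})$ vanishes at zero. It is analytic and bounded on a fixed disc, uniformly in $\omega$. Summing it over $u=r\zeta$ with $\zeta\in Z\cup Z'$ cancels every power below $2d$. Hence $\log(QQ')=O(r^{2d})$, and so $\log Q'=-cP_0+O(cr)$.

Set $P=(Q-1)/c$ and $P'=(1-Q')/c$. Both equal $P_0+O(r)$, so both models lie in $U$ for small $r$. By (1) and $p<d$,
$$\Delta=O(r^{2d-p})=o(c),\qquad\log(P/P')=cP_0+o(c).$$
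Since $P_0$ is not constant, Lemma 12 gives $\|w-w'\|_2\gtrsim c$.

Finally, take $r=c_1n^{-1/(4d-2p)}$ with a small constant $c_1$. Then $\|\Delta\|_2\le1/(4\kappa\sqrt n)$ and $c\asymp n^{-p/(4d-2p)}$. As $\tau\asymp1/\log n$, we have $c\le\tau/(60\kappa)$ for large $n$. Lemma 5 proves part (a). ∎

### C.3 Proof of Proposition 11

**Divisors.** Let $d=p\ell$, and let $\zeta_1,\dots,\zeta_\ell$ be the numbers that define the Butterworth polynomial of degree $\ell$. Take $Z=\{z:z^p\in\{\zeta_1,\dots,\zeta_\ell\}\}$. This set has $d$ elements, is closed under conjugation, and consists of roots of $z^{2d}=(-1)^{\ell+1}$. Its power sums vanish for $1\le k<p$, and the $p$-th equals $p\sum_j\zeta_j\ne0$.

It remains to treat $p=2$ with $d\ge3$ odd. Let $C_d$ be the group of $d$-th roots of unity.

**Odd primes and 9.** Suppose $Z$ is as in Definition 9. It has odd size and is closed under conjugation, so it contains exactly one of $\pm1$. In particular $Z\subset C_d\cup(-C_d)$. For $z\in C_d$, put
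$$\chi(z)=\mathbf 1\{z\in Z\}-\mathbf 1\{-z\in Z\}.$$
Let $S$ be the support of $\chi$, and let $T=\{z\in C_d:z,-z\in Z\}$. Then $1\in S$ and $d=|S|+2|T|$. Conjugation acts on $T$ without fixed points, so $|T|$ is even and $|S|\equiv d\pmod4$.

The vanishing of the first power sum means that the $d$-th cyclotomic polynomial divides $\sum_{j=0}^{d-1}\chi(e^{2\pi ij/d})x^j$. If $d$ is prime, this forces $\chi$ to be constant, so $S=C_d$. If $d=9$, divisibility by $1+x^3+x^6$ makes the coefficients periodic with period 3. Then $|S|\in\{3,6,9\}$, and the congruence again gives $S=C_d$. In both cases $\sum_{\zeta\in Z}\zeta^2=\sum_{z\in C_d}z^2=0$, a contradiction.

**Other odd composites.** Write $d=\ell k$ with $\ell\ge3$ and $k\ge5$. On each coset of $C_\ell$ in $C_d$, the first two power sums vanish. Since $k$ is odd, conjugation pairs up the $k-1\ge4$ nontrivial cosets. Let $Y$ be the union of two such pairs of cosets, so that $Y$ consists of $2\ell$ conjugate pairs of points.

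Squaring permutes $C_d$, so $\operatorname{Re}z^2$ takes distinct values on these $2\ell$ pairs, and these values sum to zero. Let $T$ be the union of the $\ell$ pairs with the largest values. Then $\sum_{z\in T}z^2>0$. The set
$$Z=(C_d\setminus Y)\cup T\cup(-T)$$
has $d$ elements and is closed under conjugation. Its first power sum is zero, and its second is $2\sum_{z\in T}z^2>0$. Hence $(d,2)$ is balanced. ∎
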